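\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}

\title{Optimal Mean Estimation from Shifted Sources\\ Without Moment Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
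If a distribution on $\R^d$ has bounded $q$-th moments, its mean can be estimated from
$\eps$-corrupted samples with error $O(\eps^{1-1/q})$. When the covariance is unknown, existing
efficient algorithms get a dimension-free error below $\sqrt\eps$ only under further assumptions,
typically a sum-of-squares certificate for the moment bound. Certifying that bound in general is
hard under the Small-Set Expansion Hypothesis.

We show that no certificate is needed when the bad data come from shifted sources. Let $q\ge4$ be
even, and let the noise be an arbitrary unknown distribution with bounded $q$-th moments. Suppose
that an $\eps$-fraction of the samples are moved by independent shifts, of any size, that span a
bounded number of unknown directions. We estimate the mean with the optimal error
$O_q(\eps^{1-1/q})$, using polynomially many samples and quasi-polynomial time. For a mixture of a
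fixed number of translates of such noise, with weights at least $\alpha$, we recover the centers
with the optimal error $O_q(\alpha^{-1/q})$, in place of the spectral bound $O(\alpha^{-1/2})$.
The algorithm uses a relaxation that may have many spurious solutions. We prove that a barrier
separates them from the true one, and we round with a random process that does not cross it.
\end{abstract}

\section{Introduction}

When data are pooled from many sources, some of those sources are usually off target.
Aliakbarpour, Braverman, Liu and Yin \cite{ABLY26} study mean estimation in this situation. They
allow untrusted users, corrupted samples and shifted local means. Assuming a covariance bound, they
give a sum-of-squares (SoS) estimator whose error scales as the square root of the corruption rate.

The square root is the price of assuming only two moments. With $q$ bounded moments, corruption at
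rate $\eps$ costs only $\eps^{1-1/q}$ statistically. Hopkins and Li \cite{HL19} asked whether
efficient algorithms can benefit from these extra moments at all. The standard method first
certifies that a cleaned sample has small moments in every direction \cite{HL18,KSS18}. For general
distributions, that step is hard under the Small-Set Expansion Hypothesis (SSEH) \cite{BBH12,HL19}.

We show that estimation can succeed where certification is hard. For data contaminated by shifted
sources, we attain the rate $\eps^{1-1/q}$ in quasi-polynomial time for \emph{every} noise
distribution with bounded $q$-th moments.

\subsection{Problem Setup}

Throughout, $q=2m\ge4$ is an even integer and $d\ge2$.

\begin{definition}
A random vector $Z\in\R^d$ is \emph{$q$-bounded} if $\E Z=0$ and $\E|\ip{u,Z}|^q\le1$ for every
unit vector $u$.
\end{definition}

The algorithm is told nothing else about $Z$. It does not know the covariance, and it has no
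trusted samples.

\begin{problem}[Robust mean estimation under mean shifts]\label{prob:mean}
We observe i.i.d.\ copies of $X=\mu+Z+\zeta$, where $Z$ is $q$-bounded. The shift $\zeta$ is
independent of $Z$, satisfies $\Pr[\zeta\ne0]\le\eps$, and lies in an unknown subspace of dimension
at most $r$. Its law is otherwise arbitrary. Estimate $\mu$ in Euclidean norm.
\end{problem}

\begin{problem}[Heterogeneous sources]\label{prob:mix}
We observe i.i.d.\ copies of $X=\mu_I+Z$, where $Z$ is $q$-bounded. The hidden label
$I\in\{1,\dots,k\}$ is independent of $Z$. For every $i$ we have $\Pr[I=i]\ge\alpha$ and
$\|\mu_i\|\le R$, where $R\ge1$. Estimate the set $\{\mu_1,\dots,\mu_k\}$.
\end{problem}

\paragraph{Special cases}
Error $O(\eps^{1-1/q})$ is achievable in polynomial time if the covariance of $Z$ is known to be the
identity \cite{DKP20}, or if its moment bound has an SoS proof \cite{HL18,KSS18}. Such proofs exist
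for subgaussian \cite{DHPT25} and log-concave \cite{Sto26} distributions. For general $q$-bounded
noise, the best polynomial-time error that we know of is
\[
O_q\bigl(\min\{\sqrt\eps,\ d^{1/4-1/(2q)}\eps^{1-1/q}\}\bigr).
\]
The first bound is from \cite{DKK17,SCV18} and the second from Hopkins and Tiegel \cite{HT26}. For
mixtures, the known dimension-free separation is of order $\alpha^{-1/2}$ \cite{DKK22}.

\paragraph{Difficulty of unknown noise}
Suppose that all nonzero shifts equal $v/\sqrt\eps$ for a unit vector $v$. The mean moves by
$\sqrt\eps$. The covariance changes by about $vv^\top$, which the unknown noise could explain. The
fourth moment along $v$ is about $1/\eps$, so $v$ is identifiable. To find it, however, we must
maximize a quartic form, and the noise alone may give an SoS relaxation spurious solutions of larger
value. Even for this example, we know of no earlier algorithm with dimension-free error
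$o(\sqrt\eps)$ and running time $\exp(d^{o(1)})$.

\begin{question}\label{q}
Can a fast algorithm exploit moment bounds that it cannot certify?
\end{question}

\paragraph{Relation to existing corruption models}
Problem~\ref{prob:mean} is the mean-shift model of \cite{DIKP25,DIKL26}, with an unknown base
distribution and a bound on the rank of the shifts.

Without the rank bound, it contains Huber's model of arbitrary outliers. To see this, center the
data with an $O(\sqrt\eps)$-accurate estimate and add up $\mathrm{Poisson}(1)$ many samples. The
inlier sum and the outlier sum are independent. The first has mean $(1-\eps)\mu$ and central $q$-th
moments $O_q(1)$. The second vanishes with probability at least $1-\eps$.

\subsection{Main Results}

We answer Question~\ref{q} positively for both problems.

\begin{theorem}\label{thm:mean}
Fix $q$ and $r$, and let $\eps\in(0,1/10)$. There is an algorithm for Problem~\ref{prob:mean} that
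uses $O_{q,r}((d/\eps)^{O(q)})$ samples and time $(d/\eps)^{O_{q,r}(\log(d/\eps))}$. With probability
at least $0.9$, its output satisfies
\[
\|\widehat\mu-\mu\|\le C_q\,\eps^{1-1/q}.
\]
The constant $C_q$ depends only on $q$.
\end{theorem}

\begin{theorem}\label{thm:mix}
Fix $q$ and $k$. There is an algorithm for Problem~\ref{prob:mix} that uses
$O_{q,k}((dR/\alpha)^{O(q)})$ samples and time $(dR/\alpha)^{O_{q,k}(\log(dR))}$. With probability at
least $0.9$, it outputs at most $k$ points whose Hausdorff distance from $\{\mu_1,\dots,\mu_k\}$ is
at most $C_q\alpha^{-1/q}$.

If the centers are pairwise $\Delta$-separated with $\Delta\ge C_q\alpha^{-1/q}$, there is exactly
one output point per center. The nearest-point rule then mislabels a fresh sample with probability
at most $k(4/\Delta)^q$.
\end{theorem}

Both error bounds are optimal up to $C_q$ (Section~\ref{sec:hard}). For equal weights,
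Theorem~\ref{thm:mix} lowers the required separation from order $\sqrt k$ to $C_qk^{1/q}$. For
subexponential noise, Theorem~\ref{thm:mean} gives error $O_\delta(\eps^{1-\delta})$ for every fixed
$\delta>0$.

Theorem~\ref{thm:mean} also applies to batches of $n$ samples. Suppose that an $\eps$-fraction of the
users add shifts from an $r$-dimensional subspace to their samples, independently of the noise.
Running the algorithm on the batch means gives error $O_q(\eps^{1-1/q}/\sqrt n)$, whereas a
covariance bound gives $O(\sqrt{\eps/n})$.

\paragraph{Algorithmic ideas}
We repeatedly find a direction whose $q$-th moment is within a constant factor of the largest, and
project it out. To find such a direction, we lift the problem to $O(\log d)$ tensor factors. We make
no attempt to exclude spurious solutions of the lifted problem. We prove only that a region of low
value separates them from the true solution, and this is enough for rounding.

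\begin{remark}
Assume SSEH, and that NP has no randomized quasi-polynomial algorithms. Then no algorithm with our
running time can certify $q$-boundedness within a constant factor \cite{HL19}.
\end{remark}

\begin{remark}
We do not settle the question of \cite{HL19}, which asks for polynomial time and arbitrary outliers.
Our running time is quasi-polynomial, and its exponent grows quickly with $r$ or $k$. We also use
the independence of the shifts from the noise.
\end{remark}

\subsection{Related Work}

\paragraph{Shifted and untrusted sources}
Untrusted batches were introduced in \cite{QV18}, and the model of \cite{ABLY26} is our starting
point. Mean-shift contamination has been studied for Gaussian noise \cite{DIKP25} and for other
specified base distributions \cite{DIKL26,KKLZ26}. Liu and Li \cite{LL22} cluster translates of a
Poincar\'e distribution in polynomial time. They also combine independent samples to cancel the
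noise in a moment tensor.

\paragraph{Optimization over the sphere}
Approximating the $2\to4$ norm and the best separable state are closely related problems
\cite{BBH12,HM13}. The general constant-factor algorithms of \cite{BBH12,BKS17,JWX26} take time
exponential in a power of the dimension. Our lift is the symmetric extension of \cite{DPS04}.

\paragraph{Ideas from quantum many-body theory}
Our algorithm is classical, but it borrows several ideas from this area. Lemma~\ref{lem:definetti}
is a variant of the de Finetti argument of \cite{CKMR07}. The expansion in Lemma~\ref{lem:barrier}
follows Bogoliubov theory (see \cite{LNSS15}). Trapping by energy barriers appears in bottleneck
theorems such as \cite{RPBK24}. Learning a state from one copy while keeping it at low energy is the
idea behind protective measurement \cite{AAV93} and single-copy tomography \cite{FGH10}.

\section{Technical Overview}

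\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and for the operator norm of a
matrix. We write $\|\cdot\|_F$ for the Frobenius norm and $\|z\|_p=(\E|z|^p)^{1/p}$ for a scalar
random variable $z$.

The symmetric subspace of $V^{\otimes t}$ is $\Sym^t(V)$, and $\mathcal S_t=\Sym^t(\C^d)$. An operator
on $\mathcal S_t$ is extended by zero to $(\C^d)^{\otimes t}$ when needed. A \emph{state} is a
positive semidefinite operator of trace one, and its \emph{marginals} are its partial traces. The
operator $A^{(i)}$ is $A$ acting on factor $i$. Finally, $[A,B]=AB-BA$.

\subsection{From Samples to a Bounded Operator}

Take $q=4$ and a single shift direction $v$. The fourth moment matrix acts on
$\R^d\otimes\R^d$. It is large on $v\otimes v$, and much smaller on $w\otimes u$ whenever $w\perp v$.
The noise can give it eigenvalues of order $d$, so we cap its spectrum.

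Capping could erase the signal, if the signal were carried by a tensor of large norm. Independence
prevents this. In a suitable linear combination of samples, we can vary the size of the shift
without changing the law of the noise. Differencing then isolates a tensor built from the shifts
alone, and that tensor survives the cap.

\subsection{A Barrier in Place of a Certificate}

Let $M$ be the capped operator, and let $H$ be its average over all pairs among $t$ factors. The
vector $v^{\otimes t}$ has a large value under $H$. Other vectors may have larger values without
corresponding to any direction in $\R^d$.

Now move a small fraction $p$ of the factors away from $v$. This loses order $p$ of the value.
Interactions among the displaced factors, which we cannot control, return only $O(\|M\|p^{3/2})$.
So a shell of low value surrounds the true solution. For this argument we must first enlarge
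$\mathrm{span}(v)$ to a subspace of bounded dimension that nearly contains every maximizer.

\subsection{Rounding Behind the Barrier}

The barrier makes the projector onto its interior commute with the high-value part of $H$, up to
error $e^{-\Omega(t)}$. We build random measurements that nearly preserve both this projector and
the property of having high value. Each measurement reveals a little about a single factor. With
$t=O(\log d)$ we can afford $\mathrm{poly}(d)$ of them, which suffices to locate the subspace.

We do not know a starting point inside the barrier. However, the uniform state contains one with
weight at least $d^{-t}$, so $d^{O(\log d)}$ repetitions suffice.

\appendix

\paragraph{Roadmap}
Section~\ref{sec:prelim} collects tools. Section~\ref{sec:opt} gives the optimization algorithm.
Section~\ref{sec:sub} uses it to learn the directions with large moments. Section~\ref{sec:est}
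proves the main theorems, and Section~\ref{sec:hard} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

We count arithmetic operations and treat eigendecomposition as a polynomial-time primitive.

\begin{fact}[Banach \cite{Ban38}]\label{fac:banach}
Let $\Phi$ be a symmetric multilinear map from a real or complex Hilbert space to a normed space.
Then $\sup\|\Phi(u_1,\dots,u_m)\|=\sup\|\Phi(u,\dots,u)\|$, where both suprema are over unit vectors.
\end{fact}

\begin{fact}[Cauchy--Schwarz]\label{fac:cs}
For a state $\rho$, projectors $\Pi,\Pi'$ and an operator $A$,
\[
|\tr(\rho\Pi A\Pi')|\le\|A\|\sqrt{\tr(\rho\Pi)\tr(\rho\Pi')},\qquad
|\tr(\rho A)-\tr(\rho\Pi A\Pi)|\le2\|A\|\sqrt{\tr(\rho(I-\Pi))}.
\]
\end{fact}

\begin{fact}\label{fac:1d}
In Problem~\ref{prob:mean}, fix a unit vector $u$. From $O(\eps^{-2}\log(2/\delta))$ samples, one can
estimate $\ip{u,\mu}$ within $O(\eps^{1-1/q})$ with probability $1-\delta$.
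\end{fact}
\begin{proof}
Project the samples onto $u$. The median of the first half is within $2$ of $\ip{u,\mu}$ with
probability $1-\delta/2$. Clip the second half to radius $\tau=4\eps^{-1/q}$ around this median, and
average. The bias is at most $(\tau/2)^{1-q}+2\tau\eps$. Hoeffding's inequality bounds the deviation
by $\tau\eps$.
\end{proof}

A \emph{measurement} of some factors of a state $\sigma$ is a family of operators $G_y\succeq0$ on
those factors that sum to the identity. It returns $y$ with probability $\tr(\sigma G_y)$. The other
factors are left in the normalized partial trace of $\sigma G_y$. Averaging over $y$ recovers their
original marginal.

\begin{lemma}\label{lem:definetti}
Let $P$ project onto a subspace $V\subseteq\C^d$ of dimension $D\ge1$, and let $\sigma$ be a state on
$\mathcal S_{2n}$. There are a random unit vector $u\in V$ and states $\sigma_u$ on $\mathcal S_n$
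such that $\E\sigma_u$ is the $n$-factor marginal of $\sigma$ and
\[
\E\tr\bigl(\sigma_u(P-uu^*)^{(1)}\bigr)\le D/n .
\]
\end{lemma}
\begin{proof}
Let $d_k=\binom{k+D-1}{k}$, and let $du$ be the uniform measure on the unit sphere of $V$. By Schur's
lemma, $d_k\int(uu^*)^{\otimes k}du$ is the projector onto $\Sym^k(V)$.

Measure $\{P,I-P\}$ on each of the last $n$ factors, and say that $k$ of them are found in $V$. Their
state is supported on $\Sym^k(V)$. Measure them with $\{d_k(uu^*)^{\otimes k}du\}$. Let $\sigma_u$ be
the state of the first $n$ factors given $u$.

Condition on the outcomes of the first measurement, and on factor $1$ also being found in $V$. These
$k+1$ factors are then supported on $\Sym^{k+1}(V)$. So factor $1$ is found in $\C u$ with
probability $d_k/d_{k+1}=(k+1)/(k+D)\ge1-D/(k+1)$. The quantity in the lemma is therefore at most
$D\,\E[\one\{\text{factor $1$ is in }V\}/(k+1)]$. This is at most $D/(n+1)$, because the $n+1$
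outcomes are exchangeable.
\end{proof}

\section{Optimization Without a Global Certificate}\label{sec:opt}

In this section $m\ge1$ is any integer. For a nonzero operator $M\succeq0$ on $\mathcal S_m$, let
\[
f(u)=\ip{u^{\otimes m},Mu^{\otimes m}},\qquad \OPT=\max_{u\in\C^d,\ \|u\|=1}f(u),\qquad
s=\frac1{40m^2}.
\]

\begin{definition}\label{def:loc}
The operator $M$ is \emph{$(r,K)$-localized} if $\|M\|\le K\cdot\OPT$ and there is a subspace
$U\subseteq\C^d$ of dimension at most $r$ such that
\begin{equation}\label{eq:loc}
\|M^{1/2}(w\otimes u_2\otimes\dots\otimes u_m)\|\le s\sqrt{\OPT}
\end{equation}
for all unit vectors $w\perp U$ and all unit vectors $u_2,\dots,u_m$.
\end{definition}

\begin{theorem}\label{thm:opt}
There is an algorithm that takes $M,r,K,\beta$ and runs in time
$d^{O_{m,r,K}(\log d)}\log(2/\beta)$. If $M$ is $(r,K)$-localized, then with probability $1-\beta$ it
outputs a unit vector $u$ with $f(u)\ge\OPT/2$.
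\end{theorem}

\subsection{Algorithmic Design and Proof Overview}

Set $p=c_m/K^2$ for a sufficiently small $c_m>0$, and set $\gamma=p/8$. Let $D$ be the smaller of $d$
and the dimension bound in Claim~\ref{cla:V} below. Let $t=2n$ be an even integer of size
$C(m,r,K)\log d$, with a sufficiently large constant. Put
\[
\ell=\Bigl\lfloor\frac{pt}{4m}\Bigr\rfloor,\qquad \eta=e^{-\gamma\ell/2},\qquad L=\eta^{-1/2},\qquad
T=\lceil96Dd^4/p^2\rceil .
\]
Our choice of $t$ ensures that
\begin{equation}\label{eq:eta}
20T\sqrt\eta\le p^3 .
\end{equation}

Let $H$ be the average of $M$ over all $\binom tm$ sets of $m$ factors, as an operator on
$\mathcal S_t$. For a threshold $\theta>0$ and a Hermitian $d\times d$ matrix $A$ with $\|A\|\le1$,
define
\[
W=(H/\theta)^\ell,\qquad F=W(I+W)^{-1},\qquad \bar A=\frac1t\sum_{i=1}^tA^{(i)},
\]
\[
\widetilde A=\frac1L\int_0^Le^{\mathrm i\tau F}F\bar AFe^{-\mathrm i\tau F}\,d\tau,\qquad
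\Gamma_{A,\pm1}=\Bigl(\frac{I\pm\widetilde A/2}{2}\Bigr)^{1/2}.
\]
The operator $F$ is a smooth version of $\one\{H\ge\theta\}$. Note that
$\Gamma_{A,1}^2+\Gamma_{A,-1}^2=I$. Fix a Frobenius-orthonormal basis $\mathcal B$ of the Hermitian
$d\times d$ matrices.

\paragraph{Algorithm 1 (one run, from a state $\sigma_0$ on $\mathcal S_t$)}
\begin{enumerate}
\item For $i=1,\dots,T$, draw $A_i\in\mathcal B$ uniformly. Draw $y_i\in\{\pm1\}$ with probability
$\tr(\sigma_{i-1}\Gamma_{A_i,y_i}^2)$. Let $\sigma_i$ be
$\Gamma_{A_i,y_i}\sigma_{i-1}\Gamma_{A_i,y_i}$, normalized to trace one.
\item Let $\widehat V$ be the span of the top $D$ eigenvectors of
$\widehat\rho=\frac{2d^2}T\sum_iy_iA_i$.
\item Output the maximizer of $f$ on a $1/(20m)$-net of the unit sphere of $\widehat V$.
\end{enumerate}

For the analysis we rescale $M$ so that $\OPT=1$, and we fix a maximizer $v$.

\begin{lemma}[Rounding]\label{lem:round}
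Suppose that $\theta\in[1-\gamma/2,1-\gamma/4]$ and $\sigma_0=(vv^*)^{\otimes t}$. Then with
probability at least $1/2$, Algorithm 1 outputs $u$ with $f(u)\ge1/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
We know that $\OPT\in[\|M\|/K,\|M\|]$. So a geometric grid of $O_{m,K}(1)$ thresholds contains a
suitable $\theta$. For each threshold in the grid, run Algorithm 1 from
$\sigma_0=I/\dim\mathcal S_t$.

The probability of any transcript $(A_i,y_i)_{i\le T}$ is a positive linear function of $\sigma_0$,
and the output depends only on the transcript. Since
$I/\dim\mathcal S_t\succeq d^{-t}(vv^*)^{\otimes t}$, a run succeeds with probability at least
$d^{-t}/2$. Repeat $O(d^t\log(2/\beta))$ times and return the best vector.
\end{proof}

\subsection{Local Identifiability}

\begin{claim}\label{cla:V}
There is a subspace $V\supseteq U$, of dimension at most a computable function of $m,r,K$, with the
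following property. Let $Q$ project onto $V^\perp$, and define $G(u)\in\C^d$ by
$\ip{w,G(u)}=\ip{w\otimes u^{\otimes(m-1)},Mu^{\otimes m}}$. Then $\|Qv\|\le p^2$, and every unit
vector $u$ satisfies
\[
\|QG(u)\|\le6ms\sqrt{1-f(u)}+p^2 .
\]
\end{claim}
\begin{proof}
By Fact~\ref{fac:banach}, $\|M^{1/2}(u_1\otimes\dots\otimes u_m)\|\le1$ for all unit vectors $u_i$.
Fix a unit vector $u$ and let $\delta=1-f(u)$. Then $\|G(u)\|\le1$ and $\ip{u,G(u)}=f(u)$, so
$\|u-G(u)\|\le\sqrt{2\delta}$.

For a unit vector $w\perp U$, the map $x\mapsto\ip{w,G(x)}$ is $2ms$-Lipschitz on the unit ball. This
follows from \eqref{eq:loc} by changing the $2m-1$ occurrences of $x$ one at a time.

Let $U_0=U$ and $U_{j+1}=U_j+\mathrm{span}\{G(x):x\in U_j\}$. Then
$\dim U_{j+1}\le\dim U_j+(\dim U_j)^{2m-1}$. Let $Q_j$ project onto $U_j^\perp$. Since
$Q_{j+1}G(u-Q_ju)=0$, the Lipschitz bound gives
\[
\|Q_{j+1}G(u)\|\le2ms\|Q_ju\|,\qquad\text{and hence}\qquad
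\|Q_{j+1}u\|\le\sqrt{2\delta}+2ms\|Q_ju\|.
\]
As $2ms\le1/2$, induction gives $\|Q_ju\|\le3\sqrt\delta+2^{-j}$. Take $V=U_J$ with
$J=\lceil2\log_2(1/p)\rceil$.
\end{proof}

Let $N=\sum_{i=1}^tQ^{(i)}$. This operator counts the factors outside $V$.

\begin{lemma}[Barrier]\label{lem:barrier}
Every unit vector $\psi\in\mathcal S_t$ in the range of $\one\{pt\le N\le3pt\}$ satisfies
$\ip{\psi,H\psi}\le1-\gamma$.
\end{lemma}
\begin{proof}
Let $\rho$ be the $m$-factor marginal of $\psi\psi^*$, so that $\ip{\psi,H\psi}=\tr(\rho M)$. Let
$E_a$ project onto the tensors with exactly $a$ of their $m$ factors in $V^\perp$ and the rest in
$V$. By symmetry, $\tr(\rho E_a)\le(3mp)^a$. Fact~\ref{fac:cs} and our choice of $p$ give
\[
\sum_{a+b\ge3}|\tr(\rho E_aME_b)|\le(m+1)^2K(3mp)^{3/2}\le p/40 .
\]
It remains to bound $\tr(\rho M')$, where $M'=\sum_{a+b\le2}E_aME_b$ has norm at most $6K$.

Apply Lemma~\ref{lem:definetti} to $\psi\psi^*$ and $V$. Let $\rho_u$ be the $m$-factor marginal of
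$\sigma_u$, and put
\[
\Pi_u=(uu^*+Q)^{\otimes m},\qquad \pi=\tr(\sigma_uQ^{(1)}),\qquad \delta=1-f(u).
\]
Then $\E\pi\ge p$. By Fact~\ref{fac:cs},
\[
\tr(\rho M')\le\E\tr(\rho_u\Pi_uM'\Pi_u)+12K\sqrt{mD/n}.
\]
We fix $u$ and bound the contribution of each pair $(a,b)$.

\textbf{The term $(0,0)$.} It equals $f(u)\tr(\rho_u(uu^*)^{\otimes m})$. This is at most
$(1-\delta)(1-\pi)\le1-(\delta+\pi)/2$.

\textbf{The terms $(1,0)$ and $(0,1)$.} The vector $\Pi_uE_1Mu^{\otimes m}$ has norm
$\sqrt m\|QG(u)\|$, and $\tr(\rho_uE_1)\le m\pi$. By Fact~\ref{fac:cs} and Claim~\ref{cla:V}, these
terms total at most
\[
2m\|QG(u)\|\sqrt\pi\le6m^2s(\delta+\pi)+2mp^2 .
\]

\textbf{The term $(1,1)$.} By \eqref{eq:loc}, $\|M^{1/2}\Pi_uE_1\|\le s\sqrt m$. So this term is at
most $m^2s^2\pi$.

\textbf{The terms $(2,0)$ and $(0,2)$, when $m\ge2$.} The vector $\Pi_uE_2Mu^{\otimes m}$ is the sum of
the $\binom m2$ placements of $\Xi\otimes u^{\otimes(m-2)}$, for some $\Xi\in\Sym^2(V^\perp)$ with
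$\|\Xi\|\le K$. Takagi's factorization gives $\Xi=\sum_k\beta_ke_k\otimes e_k$, with orthonormal
$e_k\in V^\perp$ and $\beta_k\ge0$. By \eqref{eq:loc}, $\beta_k\le s$.

Project $m-2$ factors of $\sigma_u$ onto $u$ and discard them. This leaves an operator
$\sigma'\succeq0$ of trace at most one on $\mathcal S_{n'}$, where $n'=n-m+2$. On these factors let
\[
Y_k=\sum_i(e_ku^*)^{(i)},\qquad N_k=\sum_i(e_ke_k^*)^{(i)},\qquad \nu_k=\tr(\sigma'N_k).
\]
Then $\sum_k\nu_k\le n'\pi$. Since $(e_ku^*)^2=0$, symmetry shows that the two terms total at most
\[
m^2\sum_k\beta_k\frac{|\tr(\sigma'Y_k^2)|}{n'(n'-1)} .
\]
Consider a normalized symmetric basis tensor with $a$ factors $u$ and $b$ factors $e_k$. The
operator $Y_k$ maps it to $\sqrt{a(b+1)}$ times the one with counts $a-1$ and $b+1$. Hence
$Y_k^*Y_k\preceq n'(N_k+I)$ and $Y_kY_k^*\preceq n'N_k$ on $\mathcal S_{n'}$. By Cauchy--Schwarz,
\[
|\tr(\sigma'Y_k^2)|\le n'\sqrt{\nu_k(\nu_k+1)}\le n'(\nu_k+\sqrt{\nu_k}).
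\]
Also $\sum_k\beta_k\nu_k\le sn'\pi$ and $\sum_k\beta_k\sqrt{\nu_k}\le K\sqrt{n'}$. So the two terms
total at most $2m^2(s\pi+K/\sqrt{n'})$.

We add these bounds, use $9m^2s\le1/4$, and average over $u$:
\[
\ip{\psi,H\psi}\le1-\frac p4+\frac p{40}+2mp^2+O_m\bigl(K\sqrt{D/n}\bigr)\le1-\frac p8 .
\]
The last step holds because $c_m$ is small and $t$ is large.
\end{proof}

\subsection{Rounding}

Let $S=\one\{N\le2pt\}$, and let $\theta$ be as in Lemma~\ref{lem:round}.

\begin{claim}[Two nearly conserved quantities]\label{cla:cons}
We have $\|[S,F]\|\le2\eta$. Moreover, for $A\in\mathcal B$ and $O\in\{S,F\}$,
\[
\Bigl\|\sum_{y=\pm1}\Gamma_{A,y}O\Gamma_{A,y}-O\Bigr\|\le20\sqrt\eta .
\]
\end{claim}
\begin{proof}
Let $B=\one\{pt\le N\le3pt\}$ and $B_0=\one\{|N-2pt|\le pt/2\}$. The operator $H$ changes $N$ by at
most $m$, and $\ell m\le pt/4$. Therefore
\[
H^\ell B_0=(BHB)^\ell B_0,\qquad [S,W]=[S,W]B_0 .
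\]
By Lemma~\ref{lem:barrier}, $\|WB_0\|\le((1-\gamma)/\theta)^\ell\le\eta$. Hence $\|FB_0\|\le\eta$ and
$\|[S,W]\|\le2\eta$. Since $[S,F]=(I+W)^{-1}[S,W](I+W)^{-1}$, we get $\|[S,F]\|\le2\eta$.

The operator $\bar A$ changes $N$ by at most one, so $[S,\bar A]=[S,\bar A]B_0$. Thus
$\|[S,\bar A]F\|\le2\eta$, and so $\|[S,F\bar AF]\|\le6\eta$. We also have
$\|[S,e^{\pm\mathrm i\tau F}]\|\le2\tau\eta$. Together these give
$\|[S,\widetilde A]\|\le10L\eta=10\sqrt\eta$.

The commutator of $F$ with the integrand defining $\widetilde A$ is $-\mathrm i$ times the derivative
of that integrand. Hence $\|[F,\widetilde A]\|\le2/L=2\sqrt\eta$.

Finally, the binomial series for the square root gives $\|[O,\Gamma_{A,y}]\|\le\|[O,\widetilde A]\|$.
The claim follows from $\sum_y\Gamma_{A,y}O\Gamma_{A,y}-O=\sum_y\Gamma_{A,y}[O,\Gamma_{A,y}]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
\textbf{The process stays behind the barrier.}
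In the state $\sigma_0$, the mean of $N$ is at most $p^4t$. So $\tr(\sigma_0(I-S))\le p^3$.

In the same state, $H$ has mean $1$ and variance at most $K^2m^2/t$, because terms on disjoint
factors are uncorrelated. On the eigenspaces where $H\ge1-\gamma/8$, we have
$1-F\le e^{-\gamma\ell/8}$. Since $t$ is large, Chebyshev's inequality gives
$\tr(\sigma_0(I-F))\le p^3$.

By Claim~\ref{cla:cons} and \eqref{eq:eta}, the average $\bar\sigma=\frac1T\sum_{i<T}\sigma_i$
satisfies
\[
\E\tr(\bar\sigma(I-S))\le2p^3,\qquad \E\tr(\bar\sigma(I-F))\le2p^3 .
\]

\textbf{The outcomes estimate a marginal.}
Define
\[
\omega=\frac1L\int_0^LFe^{-\mathrm i\tau F}\bar\sigma e^{\mathrm i\tau F}F\,d\tau ,
\]
and let $\rho$ be its one-factor marginal. Then $\tr(\rho A)=\tr(\bar\sigma\widetilde A)$ for
$A\in\mathcal B$. Given the past, $2d^2y_iA_i$ has mean
$\sum_{A\in\mathcal B}A\tr(\sigma_{i-1}\widetilde A)$. So $\widehat\rho-\rho$ is an average of
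martingale differences, and $\E\|\widehat\rho-\rho\|_F^2\le4d^4/T$.

By Markov's inequality, with probability at least $1/2$ we have all of
\[
\tr(\bar\sigma(I-S))\le12p^3,\qquad \tr(\bar\sigma(I-F))\le12p^3,\qquad
\|\widehat\rho-\rho\|_F\le\frac p{2\sqrt D}.
\]
Assume these bounds from now on.

\textbf{The subspace $\widehat V$ contains a good vector.}
The operator $F$ is a function of $H$, and it is at least $1/2$ exactly where $H\ge\theta$. Hence
$F^2\succeq2F-I$ and $F^2H\succeq\theta(2F-I)$. It follows that $0.9\le\tr\omega\le1$ and
$\tr(\omega H)\ge0.9$.

For $0\le\tau\le L$, we have $\|[S,Fe^{-\mathrm i\tau F}]\|\le4\sqrt\eta$. Therefore
\[
\tr(\omega(I-S))\le2\tr(\bar\sigma(I-S))+32\eta\le p,
\qquad\text{so}\qquad
\tr(\rho Q)=\tr(\omega N)/t\le3p .
\]
Enlarge $V$ to dimension $D$ and compare it with the top eigenspace $\widehat V$ of $\widehat\rho$.
This shows that $\rho$ has mass at most $3p+2\sqrt D\|\widehat\rho-\rho\|_F\le4p$ outside
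$\widehat V$.

Now apply Lemma~\ref{lem:definetti} to $\omega/\tr\omega$ and $\widehat V$. We obtain
$\E\tr(\sigma_u(I-uu^*)^{(1)})\le5p+D/n\le6p$. Fact~\ref{fac:cs} with $\Pi=(uu^*)^{\otimes m}$ gives
\[
0.9\le\E f(u)+2K\sqrt{6mp}\le\E f(u)+0.1 .
\]
So some unit vector $u\in\widehat V$ has $f(u)\ge0.8$. By Fact~\ref{fac:banach}, $f$ is
$2m$-Lipschitz on the unit ball. The net therefore contains a vector of value at least $0.7$.
\end{proof}

\section{Learning the Directions With Large Moments}\label{sec:sub}

From now on $m=q/2$. The letters $c,C$ denote positive constants that depend only on $q$.

We treat both problems in a common form. Let $X=Z+\xi$, where $Z$ is $q$-bounded, and $\xi$ is
independent of $Z$ and lies in a subspace $U\subseteq\R^d$ of dimension at most $r$. Assume that we
know $R\ge d$ with $\Pr[\|\xi\|\le R]\ge1/2$.

To damp distant points, let $a(x)=e^{-\|x\|/R}$. Write $X',Z',\xi'$ for random vectors with the laws
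of $X,Z,\xi$ reweighted by $a$ and normalized, with $Z'$ and $\xi'$ independent. We sample $X'$ by
accepting $X$ with probability $a(X)$.

\begin{theorem}\label{thm:sub}
Using $O_q(R^{2q})$ samples and time $d^{O_{q,r}(\log d)}R^{O(q)}$, we can find a subspace
$\widehat U$ of dimension $O_q(r\log R)$ such that, with probability at least $0.97$,
\[
\|\ip{w,X'-\E X'}\|_q\le C\qquad\text{for all unit vectors }w\perp\widehat U .
\]
\end{theorem}

\subsection{Algorithmic Design and Proof Overview}

Let $\chi=\xi'-\E\xi'$ and $\Lambda(u)=\|\ip{u,\chi}\|_q$.

\begin{claim}[Reweighting]\label{cla:weight}
\leavevmode
\begin{enumerate}
\item We have $\E a(X)\ge1/15$, and $\E g(X')\ge\frac1{15}\E g(Z'+\xi')$ for every $g\ge0$.
\item For $j\le2q$, the $j$-th moments of $\|X'\|$ and $\|\xi'\|$ are at most $CR^j$.
\item For every $u\in\R^d$, we have $\|\ip{u,X'-\E\xi'}\|_q\le C(\|u\|+\Lambda(u))$.
\end{enumerate}
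\end{claim}
\begin{proof}
We have $a(Z)a(\xi)\le a(X)\le1$. Also $\E a(\xi)\ge1/(2e)$ and
$\E a(Z)\ge e^{-\E\|Z\|/R}\ge1/e$. This gives Part 1. Part 2 follows from $a(x)\|x\|^j\le(jR)^j$.

For Part 3, let $u$ be a unit vector. Let $\hat\xi=\xi/\|\xi\|$, or any unit vector if $\xi=0$. Then
$\|X\|\ge\|\xi\|+\ip{\hat\xi,Z}$. On the event $|\ip{\hat\xi,Z}|\le R$, we thus have
$a(X)\le e\,a(\xi)$. This event contributes at most $e(1+\Lambda(u))^q$ to
$\E[a(X)|\ip{u,X-\E\xi'}|^q]$. By independence, its complement has probability at most $R^{-q}$. The
integrand is always at most $CR^q$, so the complement contributes at most $C$. Divide by $\E a(X)$.
\end{proof}

Take independent copies $X_0',\dots,X_m'$ of $X'$, and define
\[
Y=\sum_{k=1}^mk\,(X_k'-X_0'),\qquad \Sigma_j=\E\bigl[Y^{\otimes j}(Y^{\otimes j})^\top\bigr]\quad(1\le j\le m).
\]
The coefficients in $Y$ sum to zero. So Part 3 of the claim gives
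\begin{equation}\label{eq:Y}
\|\ip{u,Y}\|_q\le C(\|u\|+\Lambda(u)).
\end{equation}
By Part 2 and Chebyshev's inequality, $O_q(R^{2q})$ samples give empirical matrices with
$\|\widehat\Sigma_j-\Sigma_j\|\le1$ for all $j$, with probability at least $0.98$. We condition on this
event.

\paragraph{Algorithm 2}
Start with $\widehat U=\{0\}$. Repeat the following steps $O_q(r\log R)$ times, or until
$\widehat U=\R^d$.
\begin{enumerate}
\item Let $\Pi$ project onto $\widehat U^\perp$. For each $j\le m$, let
$S_j=\Pi^{\otimes j}\widehat\Sigma_j\Pi^{\otimes j}+I$, as an operator on $\mathcal S_j$.
\item For each $j\le m$ and each power of two $\lambda\in[1,Cr^mR^q]$, let
$M_{j,\lambda}=\lambda S_j(\lambda I+S_j)^{-1}$. Run Theorem~\ref{thm:opt} on $M_{j,\lambda}$ with
$K=Cr^m$.
\item Apply $\Pi$ to the real and imaginary parts of each output, and normalize the nonzero results.
Add to $\widehat U$ the one that maximizes $\ip{u^{\otimes m},\widehat\Sigma_mu^{\otimes m}}$.
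\end{enumerate}

Within a round, write
\[
\Sigma_j^\Pi=\Pi^{\otimes j}\Sigma_j\Pi^{\otimes j},\qquad
\Lambda_j=\max_{\|u\|=1}\|\ip{u,\Pi\chi}\|_{2j}.
\]

\begin{lemma}[Satisfiability]\label{lem:sat}
If $\Lambda_m>0$, there are $j\le m$, a real symmetric $j$-tensor $A$ and a real unit vector $v$ with
\[
\Sigma_j^\Pi\succeq AA^\top,\qquad \ip{A,v^{\otimes j}}\ge c\Lambda_m^j,\qquad
\|A\|^2\le Cr^j\Lambda_m^{2j}.
\]
\end{lemma}

\begin{lemma}[Identifiability]\label{lem:id}
There are constants $C_0,c_0>0$, depending only on $q$, such that the following holds. Suppose that
$\Lambda_m\ge C_0$ and that the calls to Theorem~\ref{thm:opt} succeed on all localized inputs. Then
the vector $u$ added in this round has $\Lambda(u)\ge c_0\Lambda_m$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Choose the failure probabilities of the calls so that they total at most $0.01$. The value
$\Lambda_m$ starts at most $CR$ and never increases.

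Consider a round with projector $\Pi_0$ and $\Lambda_m=\Lambda^*$. Let $P_0$ project onto $\Pi_0U$. The
vectors $u_1,u_2,\dots$ added from this round on are orthonormal and lie in the range of $\Pi_0$. As
long as $\Lambda_m\ge\max\{C_0,\Lambda^*/2\}$, Lemma~\ref{lem:id} gives
\[
c_0\Lambda^*/2\le\Lambda(u_i)=\|\ip{P_0u_i,\Pi_0\chi}\|_q\le\Lambda^*\|P_0u_i\| .
\]
Since $\sum_i\|P_0u_i\|^2\le r$, this lasts for at most $4r/c_0^2$ rounds. Hence $\Lambda_m\le C_0$
after $O_q(r\log R)$ rounds. Part 3 of Claim~\ref{cla:weight} completes the proof.
\end{proof}

\subsection{Satisfiability}

\begin{proof}[Proof of Lemma~\ref{lem:sat}]
\textbf{Choosing the order.}
Let $C_1$ be a large constant. Let $j$ be the largest index in $\{2,\dots,m\}$ with
$\Lambda_j\ge C_1\Lambda_{j-1}$, or $j=1$ if there is none. Then $\Lambda_j\ge C_1^{-m}\Lambda_m$. Let
$v$ attain $\Lambda_j$.

All the reweighted vectors have exponential moments near the origin. For $x\in\R^d$, let
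$z=\ip{x,\Pi\chi}$ and consider the Appell polynomial
\[
P_x(\chi)=\frac{d^j}{d\tau^j}\Big|_{\tau=0}\frac{e^{\tau z}}{\E e^{\tau z}}
=z^j+\sum_{i=2}^j\kappa_iz^{j-i}.
\]
It has mean zero. Each $\kappa_i$ is a fixed polynomial of weighted degree $i$ in the moments of $z$,
so $|\kappa_i|\le C\|z\|_j^i$. If $j\ge2$, then $j\le2j-2$, and hence
$\|P_x-z^j\|_2\le C\|z\|_{2j-2}^j$. If $j=1$, then $P_x=z$. For large $C_1$, we conclude that
\begin{equation}\label{eq:appell}
\|P_v\|_2\ge\Lambda_j^j/2,\qquad \|P_x\|_2\le C\Lambda_m^j\quad\text{for all unit vectors }x .
\end{equation}
Put $\phi=P_v/\|P_v\|_2$.

\textbf{Cancelling the noise.}
Define $Y^\circ$ like $Y$, but from independent copies $Z_k'+\xi_k'$ of $Z'+\xi'$. Let $b_1,\dots,b_m$
solve the Vandermonde system $\sum_kb_kk^i=\one\{i=j\}$ for $1\le i\le m$. Set
\[
h=\sum_{k=1}^mb_k\,\phi(\xi_k'-\E\xi'),\qquad
\Psi(x)=\frac{\E[\phi(\chi)e^{\ip{x,\Pi\chi}}]}{\E e^{\ip{x,\Pi\chi}}}.
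\]
By independence,
\[
\E\bigl[he^{\ip{x,\Pi Y^\circ}}\bigr]=\E\bigl[e^{\ip{x,\Pi Y^\circ}}\bigr]\cdot\sum_{k=1}^mb_k\Psi(kx).
\]
Since $\Psi(0)=0$, the last sum has no Taylor terms of degree below $j$. Its term of degree $j$ is
$\E[\phi P_x]/j!$. Comparing terms of degree $j$ shows that the symmetric tensor
$A_0=\E[h(\Pi Y^\circ)^{\otimes j}]$ satisfies
\[
\ip{A_0,x^{\otimes j}}=\E[\phi P_x].
\]
The right side depends only on the projection of $x$ onto $\Pi U$. So $A_0\in\Sym^j(\Pi U)$.

By \eqref{eq:appell}, $\ip{A_0,v^{\otimes j}}\ge c\Lambda_m^j$. By \eqref{eq:appell} and
Fact~\ref{fac:banach}, every entry of $A_0$ in an orthonormal basis of $\Pi U$ is at most
$C\Lambda_m^j$ in absolute value. Thus $\|A_0\|^2\le Cr^j\Lambda_m^{2j}$.

Finally, for every real tensor $g$, Cauchy--Schwarz and Part 1 of Claim~\ref{cla:weight} give
\[
\ip{A_0,g}^2\le\E h^2\cdot\E\ip{g,(\Pi Y^\circ)^{\otimes j}}^2
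\le15^{m+1}\Bigl(\sum_kb_k^2\Bigr)\ip{g,\Sigma_j^\Pi g}.
\]
So a constant multiple $A$ of $A_0$ has all three properties.
\end{proof}

\subsection{Identifiability}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
Take $j,A,v$ from Lemma~\ref{lem:sat}. The algorithm tries some $\lambda$ with
$\|A\|^2\le\lambda\le Cr^j\Lambda_m^{2j}$. We show that $M=M_{j,\lambda}$ is localized.

We have $AA^\top\preceq S_j\preceq\Sigma_j^\Pi+2I$. The function $x\mapsto\lambda x/(\lambda+x)$ is
operator monotone on $[0,\infty)$, and it is at most $\min\{x,\lambda\}$. Therefore
\[
\tfrac12AA^\top\preceq M\preceq\Sigma_j^\Pi+2I,\qquad \|M\|\le\lambda .
\]
It follows that $\OPT\ge c\Lambda_m^{2j}$ and $\|M\|\le Cr^m\cdot\OPT$.

Apply \eqref{eq:Y} to real and imaginary parts. Every complex unit vector $u$ has
$\|\ip{u,\Pi Y}\|_q\le C\Lambda_m$. Every complex unit vector $w\perp\Pi U$ has
$\|\ip{w,\Pi Y}\|_q\le C$. Since $2j\le q$, H\"older's inequality gives
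\[
\|M^{1/2}(w\otimes u_2\otimes\dots\otimes u_j)\|^2
\le2+\E\Bigl[|\ip{w,\Pi Y}|^2\prod_{i=2}^j|\ip{u_i,\Pi Y}|^2\Bigr]
\le C\Lambda_m^{2j-2}\le\frac{C}{\Lambda_m^2}\,\OPT .
\]
So \eqref{eq:loc} holds for the complex span of $\Pi U$ once $C_0$ is large. This choice of $C_0$ does
not involve $r$.

Theorem~\ref{thm:opt} now returns a complex unit vector $u$ with
$\E|\ip{u,\Pi Y}|^{2j}\ge\OPT/2-2\ge c\Lambda_m^{2j}$. Hence one of the real candidates $u'$ in Step 3
has $\|\ip{u',Y}\|_q\ge c\Lambda_m$. The empirical $q$-th moments are accurate to within $1$. So the
selected candidate satisfies the same bound with a smaller $c$. For large $C_0$, \eqref{eq:Y} then
gives the lemma.
\end{proof}

\section{Learning From Shifted and Heterogeneous Sources}\label{sec:est}

\begin{lemma}[Candidate list]\label{lem:list}
In the setting of Section~\ref{sec:sub}, let $\beta=d/R$. Using $O_q(R^{2q})$ samples and time
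$R^{O_{q,r}(\log R)}$, we can compute a list $\mathcal L$ of size $R^{O_q(r\log R)}$ with the following
property. With probability at least $0.96$, every $b$ with $\|b\|\le R$ and $w:=\Pr[\xi=b]>0$ satisfies
\[
\min_{\nu\in\mathcal L}\|\nu-b\|\le C(1-w)^{1-1/q}w^{-1/q}+10\beta .
\]
\end{lemma}
\begin{proof}
Take $\widehat U$ from Theorem~\ref{thm:sub}, and let $\Pi$ project onto $\widehat U^\perp$. An average
$\bar x$ of $O_q(R^2/\beta^2)$ copies of $X'$ is within $\beta$ of $\E X'$ with probability at least
$0.99$. Let $\mathcal L$ be $\Pi\bar x$ plus a $\beta$-net of the ball of radius $R$ in $\widehat U$. It
remains to bound $\|\Pi(b-\E X')\|$.

Reweight the joint law of $(Z,\xi)$ by $a(Z+\xi)$. Let $w'$ be the new probability of the event
$\mathcal E=\{\xi=b\}$. Then $w'\ge w/e^2$ and $1-w'\le15(1-w)$. Since $a$ is $1/R$-Lipschitz and
$\E Z=0$,
\[
\|\E[X'\mid\mathcal E]-b\|=\frac{\|\E[(a(b+Z)-a(b))Z]\|}{\E a(b+Z)}\le\frac{e^2d}R\le8\beta .
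\]
For a unit vector $u\perp\widehat U$, the variable $\ip{u,X'-\E X'}$ is centered and has $L_q$ norm at
most $C$. Apply H\"older's inequality on the less likely of $\mathcal E$ and its complement. This gives
\[
\|\Pi(\E[X'\mid\mathcal E]-\E X')\|\le\frac{C\min\{w',1-w'\}^{1-1/q}}{w'}\le C(1-w)^{1-1/q}w^{-1/q}.
\qedhere
\]
\end{proof}

We select from the list by one-dimensional tests, a standard device (see, e.g., \cite{DKS18}). Let
$\mathcal D$ be the set of unit vectors along differences of distinct points of $\mathcal L$. The tests
use fresh samples, and $\log|\mathcal D|=O_q(r\log^2R)$.

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
The coordinatewise median of $O(\log d)$ samples is within $2\sqrt d$ of $\mu$ with probability at
least $0.99$. Move it to the origin. Apply Lemma~\ref{lem:list} with $\xi=\mu+\zeta$, rank $r+1$ and
$R=d/\eps$. Taking $b=\mu$, we find that some $\nu^*\in\mathcal L$ is within
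$\varrho=C\eps^{1-1/q}$ of $\mu$.

By Fact~\ref{fac:1d} and a union bound, with probability at least $0.99$ we obtain estimates
$\widehat\mu_u$ with $|\widehat\mu_u-\ip{u,\mu}|\le\varrho$ for all $u\in\mathcal D$. Output the point
$\nu\in\mathcal L$ that minimizes $\max_{u\in\mathcal D}|\ip{u,\nu}-\widehat\mu_u|$. This score is at most
$2\varrho$ for $\nu^*$, and hence also for $\nu$. Taking $u$ along $\nu-\nu^*$ gives
$\|\nu-\nu^*\|\le4\varrho$. Thus $\|\nu-\mu\|\le5\varrho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Apply Lemma~\ref{lem:list} with $\xi=\mu_I$, rank $k$ and radius $\max\{R,d\}$. Each $\mu_i$ is then
within $\varrho=C\alpha^{-1/q}$ of some $\nu_i\in\mathcal L$. Enlarge $C$ so that
$\varrho^{-q}\le\alpha/10$.

Accept $\nu\in\mathcal L$ if, for all $u_1,\dots,u_k\in\mathcal D$, the set
\[
\{x:|\ip{u_j,x-\nu}|\le2\varrho\ \text{ for all }j\}
\]
has empirical mass at least $\alpha/2$. With $O(k\alpha^{-2}\log|\mathcal L|)$ samples, all these masses
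are accurate to within $\alpha/4$ with probability at least $0.99$.

For $\nu=\nu_i$, the true mass is at least $\alpha(1-k\varrho^{-q})\ge0.9\alpha$, because
$k\le1/\alpha$. So every $\nu_i$ is accepted.

Suppose instead that $\|\nu-\nu_i\|>4\varrho$ for all $i$, and take $u_i$ along $\nu-\nu_i$. A point
$\mu_i+Z$ in the set must have $|\ip{u_i,Z}|\ge\varrho$. So the true mass is at most $\alpha/10$, and
$\nu$ is rejected.

Thus every accepted point is within $5\varrho$ of a center. Output a maximal set of accepted points
with pairwise distances above $10\varrho$. It has at most $k$ points, and every center is within
$11\varrho$ of it.

If $\Delta\ge100\varrho$, each center has exactly one output point within $5\varrho$. A sample
$\mu_i+Z$ is then mislabeled only if $Z$ exceeds $\Delta/2-10\varrho\ge\Delta/4$ along one of $k-1$
fixed unit vectors. This has probability at most $k(4/\Delta)^q$.
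\end{proof}

\section{Hardness}\label{sec:hard}

\begin{theorem}
With any number of samples, every estimator has error $\Omega(\eps^{1-1/q})$ with probability at least
$1/2$ on some instance of Problem~\ref{prob:mean} with $r=1$. Likewise, for $k\ge2$, $\alpha\le1/k$ and
$R\ge\alpha^{-1/q}$, every estimator has Hausdorff error $\Omega(\alpha^{-1/q})$ with probability at
least $1/2$ on some instance of Problem~\ref{prob:mix}.
\end{theorem}
\begin{proof}
We use the usual two-point construction. For $\delta\le1/2$, let $B_\delta$ equal $\delta^{-1/q}e_1$
with probability $\delta$, and $0$ otherwise. Its centered version is $q$-bounded, because
$(1-\delta)^q+(1-\delta)\delta^{q-1}\le1$.

In Problem~\ref{prob:mean}, the law of $B_\eps$ arises from $\mu=0$, $Z=0$, $\zeta=B_\eps$. It also
arises from $\mu=\E B_\eps$, $Z=B_\eps-\E B_\eps$, $\zeta=0$. The two means are $\eps^{1-1/q}$ apart.

In Problem~\ref{prob:mix}, the law of $B_\alpha$ arises from $Z=0$, with one center of weight $\alpha$
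at $\alpha^{-1/q}e_1$ and the others at $0$. It also arises with all centers at $\E B_\alpha$ and
$Z=B_\alpha-\E B_\alpha$. The two sets of centers are at Hausdorff distance at least
$\alpha^{-1/q}/2$.

In both cases the samples have the same law under the two instances. By the triangle inequality, the
estimator errs by at least half the distance, with probability at least $1/2$, on one of them.
\end{proof}

\end{document}
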